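\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vz}{\mathbf{z}}
\def\R{\mathbb{R}}

\title{On the Shortest $\ell_1$-Norm Invariant Convex $k$-Sparse Decomposition of Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Xu, and independently Cai and Zhang, proved that a vector $\vv\in\R^n$ with $\|\vv\|_\infty\le1$ and $\|\vv\|_1=s\le k$ is a convex combination of $k$-sparse vectors with the same two properties. We determine how many terms are needed in the worst case. With $d=k+1-s$ and $L=\lceil (k+1)/d\rceil$, the number is
\[
\max\Big\{L,\ \frac{n-k-1+L}{\lfloor d\rfloor}\Big\}+O(\sqrt L),
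\]
uniformly in all parameters. We obtain its exact value when $s>k-1$, when $s\le (k+1)/2$, and when $n=k+1$. As an application, we count the sparse vectors that must be tested to turn a failure of $\ell_1$ minimization into an explicit violation of an RIP condition.
\end{abstract}

\noindent{\bf Keywords:\/} Convex $k$-sparse decomposition, Carath\'eodory number, $\ell_1$ minimization, restricted isometry property.

\section{Introduction}

Guarantees for sparse recovery by $\ell_1$ minimization are often expressed through the {\sl Restricted Isometry Property (RIP)} of Cand\`es and Tao \cite{CT}. Call a vector $k$-sparse if at most $k$ of its entries are nonzero. For a real matrix $\Phi$ with $n$ columns, $\delta_k$ and $\theta_{k,k'}$ denote the best constants in
\[
\big|\|\Phi c\|_2^2-\|c\|_2^2\big|\le\delta_k\|c\|_2^2,\qquad
|\langle\Phi c,\Phi c'\rangle|\le\theta_{k,k'}\|c\|_2\|c'\|_2,
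\]
where $c$ is $k$-sparse, $c'$ is $k'$-sparse, and their supports are disjoint. Sharp conditions for $k$-sparse recovery include $\delta_k+\theta_{k,k}<1$ and $\delta_{tk}<\sqrt{1-1/t}$ for $t\ge4/3$, both due to Cai and Zhang \cite{CZ1,CZ2}, and $\delta_{tk}<t/(4-t)$ for $t<4/3$, due to Zhang and Li \cite{ZL}.

A basic tool for such results is the {\sl $\ell_1$-norm invariant convex $k$-sparse decomposition} of Xu and Xu \cite[Theorem 2.1]{XX}, found independently in \cite{CZ2}. If $\vv\in\R^n$ satisfies $\|\vv\|_1\le C$ and $\|\vv\|_\infty\le C/k$, then there is a convex combination
\begin{equation}\label{eq:dec}
\vv=\sum_{t=1}^Mx_t\vw_t,\qquad \vw_t\ \mbox{$k$-sparse},\quad \|\vw_t\|_1=\|\vv\|_1,\quad\|\vw_t\|_\infty\le\frac Ck .
\end{equation}
The construction in \cite{XX} uses $M=\binom nk$ terms and exponential time, and its authors asked for an efficient one.

Better bounds on $M$ follow from general results. Carath\'eodory's theorem gives $M\le n$. When $\|\vv\|_1=C$, this is achieved by Madow's systematic sampling \cite{Madow} and by the greedy methods of Deville and Till\'e \cite{DT} and Warmuth and Kuzmin \cite{WK}; see also Choi and Wu \cite{CW} on combinations of commuting projections. In general put $s=k\|\vv\|_1/C$ and $q=k+1-\lceil s\rceil$. Every point in a $(q-1)$-dimensional face of the polytope $\{\vv\in[0,1]^n:\sum v_i=s\}$ is $k$-sparse, so Carath\'eodory-type theorems for faces, such as those of Lawrence and Soltan \cite{LS} and Dobbins \cite{Dob}, apply. This approach gives $M\le\lceil n/q\rceil$, which is the best bound that we can draw from earlier work. Recent papers on random sparse decompositions \cite{CC,WL} optimize their covariance or their stability, and do not determine the least number of terms.

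In this note we find the optimal $M$, asymptotically for all $n,k,s$ and exactly in three ranges (Theorem \ref{thm:main}). It is not given by a dimension count. For example, if $s=k-\frac12$, the bounds above give $n$, while the optimum is exactly $n-\lfloor (k+1)/3\rfloor$. If $k-s\to\infty$ and $k-s=o(k)$, they give $(1+o(1))n/(k-s)$, while the optimum is
\[
(1+o(1))\,\frac{\max\{k,\,n-k\}}{k-s}.
\]

Section 2 states and proves the theorem on shortest decompositions. Section 3 applies it to witnesses for the failure of an RIP condition.

\section{Shortest Convex $k$-Sparse Decomposition}

For $0<s\le k$, let $M(n,k,s)$ be the least $M$ such that every $\vv\in\R^n$ with $\|\vv\|_1=sC/k$ and $\|\vv\|_\infty\le C/k$ has a decomposition (\ref{eq:dec}) with at most $M$ terms. It does not depend on $C$, and it equals $1$ if $s\le n\le k$. Our main result is the following.

\begin{theorem}\label{thm:main}
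Let $1\le k<n$ and $0<s\le k$, and put
\[
d=k+1-s,\quad q=\lfloor d\rfloor,\quad L=\Big\lceil\frac{k+1}d\Big\rceil,\quad
F=\max\Big\{L,\ \frac{n-k-1+L}q\Big\}.
\]
Then, with an absolute constant $c_0$,
\begin{equation}\label{eq:main}
F\le M(n,k,s)\le F+c_0\sqrt L .
\end{equation}
In particular $M(n,k,s)/F\to1$ whenever $F\to\infty$. Moreover:
\begin{enumerate}
\item[(i)] If $s>k-1$ or $n=k+1$, then $M(n,k,s)=F=n-k-1+L$.
\item[(ii)] If $s\le(k+1)/2$, then $M(n,k,s)=1+\lceil(n-k)/q\rceil$.
\item[(iii)] A decomposition with at most $\lceil n/q\rceil\le2M(n,k,s)$ terms can be computed in $O(n\log n+kn/q)$ arithmetic operations.
\end{enumerate}
\end{theorem}

We first fix notation. By scaling and changing signs we may take $C=k$ and
\[
\vv\in P(n,s):=\Big\{\vv\in[0,1]^n:\ \sum_iv_i=s\Big\}.
\]
Summing the coordinates in (\ref{eq:dec}) shows that every $\vw_t$ with $x_t>0$ then lies in $P(n,s)$. The {\it length} of $\vv$ is the least number of terms in (\ref{eq:dec}). We call $\alpha_i=1-v_i$ the {\it deficit} of coordinate $i$, write $v(R)=\sum_{i\in R}v_i$, and set
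\[
m=n-k,\qquad p=\lceil s\rceil=k+1-q,\qquad \rho=p-s=d-q\in[0,1).
\]
To {\it sort} $\vv$ means to arrange that $v_1\ge\cdots\ge v_n$.

We begin with the algorithm. It applies Madow's method \cite{Madow} to thresholded probabilities, as in \cite{FC}, and then averages consecutive samples.

\begin{lemma}\label{lem:sys}
Every $\vv\in P(n,s)$ has a decomposition with at most $\lceil n/q\rceil$ terms, computable in $O(n\log n+kn/q)$ operations.
\end{lemma}
\begin{proof}
We may discard zero coordinates and assume that $n>k$. Choose $\lambda\ge1$ so that the numbers $\pi_i=\min\{1,\lambda v_i\}$ have sum $p$, and let $c_i=\pi_1+\dots+\pi_i$. For $\xi\in[0,1)$, exactly $p$ of the intervals $[c_{i-1},c_i)$ meet $\xi+\mathbb Z$. Let $\vw^\xi$ equal $v_i/\pi_i\le1$ at these indices and $0$ elsewhere. Then $\int_0^1\vw^\xi\,d\xi=\vv$. Indices with $\pi_i=1$ are always selected, and every other selected entry is $1/\lambda$. Hence the coordinate sum of $\vw^\xi$ is constant, and $\vw^\xi\in P(n,s)$.

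The map $\xi\mapsto\vw^\xi$ is a right-continuous step function. As $\xi$ increases, index $1$ never enters the support, and index $i+1$ can enter only at the fractional part of $c_i$. List these fractional parts as $\xi_1\le\dots\le\xi_{n-1}$ and cut $[0,1)$ at $\xi_q,\xi_{2q},\dots$. This gives at most $\lceil n/q\rceil$ intervals, each with at most $q-1$ of the $\xi_j$ in its interior. The average of $\vw^\xi$ over such an interval has at most $p+q-1=k$ nonzero entries. These averages form the decomposition. After sorting, a sweep computes each of them in $O(k)$ operations.
\end{proof}

\begin{lemma}\label{lem:low}
For $n>k$ we have $M(n,k,s)\ge F$ and $M(n,k,s)\ge1+\lceil m/q\rceil$.
\end{lemma}
\begin{proof}
For the second bound, take $p-1$ coordinates equal to $1$ and spread the remaining mass evenly. Every term contains these $p-1$ coordinates, and so at most $q$ of the other $m+q$.

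For the first bound, let $\eta>0$ be sufficiently small in terms of $n,k,s$. Put $\sigma=\eta+\dots+\eta^{m-1}$ (zero if $m=1$) and
\[
v_1=\dots=v_{k+1}=\frac{s-\sigma}{k+1},\qquad v_{k+1+j}=\eta^j\quad(1\le j\le m-1).
\]
Take a shortest decomposition; it has $M\le n$ terms. Each $\vw_t$ vanishes at some $i\le k+1$, so $x_t\le\alpha_i=(d+\sigma)/(k+1)$. Call $t$ {\it heavy} if $x_t\ge\sqrt\eta$. The heavy terms have total weight at least $1-n\sqrt\eta$. Since $(L-1)d<k+1$, there are at least $L$ of them.

Assign each $j\le m-1$ to a term $t$ with $x_t\vw_t(k+1+j)\ge\eta^j/n$. If $j'<j$ are both assigned to $t$, then $x_t\ge\eta^{j'}/n$, and therefore
\[
0<\vw_t(k+1+j)\le\eta^j/x_t\le\sqrt\eta .
\]
If $t$ is heavy, these inequalities hold for every $j$ assigned to $t$. No $\vw_t$ has $q$ entries in $(0,\sqrt\eta]$, since its sum would be at most $p-1+q\sqrt\eta<s$. So every term receives at most $q$ indices, and every heavy term at most $q-1$. It follows that $m-1\le qM-L$.
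\end{proof}

The remaining upper bounds use two operations, in the spirit of the greedy methods of \cite{DT,WK}.

\medskip\noindent{\it Removing pieces.} A {\it piece of weight} $x\ge0$ is a $k$-sparse vector $\va\in[0,x]^n$ with coordinate sum $sx$. Pieces $\va^j$ with weights $x_j$ of total $\tau<1$ can be {\it removed} from $\vv$ if
\begin{equation}\label{eq:rem}
\sum_ja^j_i\le v_i\quad\mbox{and}\quad\sum_j(x_j-a^j_i)\le\alpha_i\qquad\mbox{for all } i.
\end{equation}
The remainder $(\vv-\sum_j\va^j)/(1-\tau)$ then lies in $P(n,s)$, and the length of $\vv$ is at most that of the remainder plus the number of pieces. Equality in the first condition makes coordinate $i$ of the remainder $0$, and equality in the second makes it $1$. For a single piece, (\ref{eq:rem}) and $\va\in[0,x]^n$ amount to
\begin{equation}\label{eq:one}
(x-\alpha_i)_+\le a_i\le\min\{x,v_i\}.
\end{equation}
The lower bounds in (\ref{eq:one}) have sum at most $sx$, because $(x-\alpha_i)_+\le xv_i$.

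\medskip\noindent{\it Deleting coordinates.} A zero coordinate can be discarded, which lowers $n$ by one. Also, $\ell<s$ coordinates of total deficit $g\le d-1$ can be copied unchanged into every term. It then remains to decompose the other coordinates, with parameters
\begin{equation}\label{eq:del}
(n,k,d)\ \longmapsto\ (n-\ell,\ k-\ell,\ d-g).
\end{equation}

\begin{lemma}\label{lem:empty}
Let $n>k$ and $r=\min\{q,m\}$. If $m\ge s$ or $s\le(k+1)/2$, then $M(n,k,s)\le1+M(n-r,k,s)$.
\end{lemma}
\begin{proof}
Sort $\vv$, and let $j=k+1-r\ge s$ and $Q=\{n+1-r,\dots,n\}$. Write $\beta=v_{n+1-r}$. We may assume $v_j>0$, since otherwise $\vv$ is $k$-sparse. We have $s\ge jv_j+m\beta$. If $m\ge s$, the right side is at least $s(v_j+\beta)$. If $m<s\le(k+1)/2$, then $m<j$ and $j+m\ge k+1$, so it is at least $\frac{j+m}2(v_j+\beta)\ge s(v_j+\beta)$. In both cases $\beta\le\alpha_j$.

For $x\in[\beta,\alpha_j]$, consider the vectors $\va$ that satisfy (\ref{eq:one}), agree with $\vv$ on $Q$, and vanish outside the $k$-set $\{1,\dots,j-1\}\cup Q$. Their sums fill the interval from
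\[
\Lambda(x)=v(Q)+\sum_{i<j}(x-\alpha_i)_+\quad\mbox{to}\quad U(x)=v(Q)+\sum_{i<j}\min\{x,v_i\}.
\]
Now $U(\beta)\ge j\beta\ge s\beta$, and $\Lambda(\alpha_j)=v(Q)+\sum_{i\le j}(v_i-v_j)\le s-jv_j\le s\alpha_j$. By continuity, $\Lambda(x)\le sx\le U(x)$ for some $x$. Removing the corresponding piece makes all coordinates in $Q$ zero.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $n>k$. If $s\le(k+1)/2$, then $M(n,k,s)\le1+\lceil m/q\rceil$. If $m=1$ or $q=1$, then $M(n,k,s)\le m-1+L$.
\end{lemma}
\begin{proof}
The first claim follows by iterating Lemma \ref{lem:empty}. We prove the second by induction on $n$. If $s\le(k+1)/2$, then $L=2$ and the first claim applies. If $d<1+1/k$, then $L=k+1$ and Lemma \ref{lem:sys} applies. So assume that $s>(k+1)/2$ and $d\ge1+1/k$, and sort $\vv$.

Suppose $m=1$. The deficits have sum $d$, so $\alpha_1\le d/(k+1)\le d-1$. Delete coordinate $1$ by (\ref{eq:del}). Since $k/(d-\alpha_1)\le(k+1)/d$, this does not increase $L$, and induction applies.

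Now suppose $m\ge2$ and $q=1$. Then $d=1+\rho$ and $s=k-\rho$, and our assumptions give $\rho\ge1/k$ and $k\ge3$. If $v_{n-1}+v_n\le1$, merge these two coordinates, as in the pivotal method of \cite{DT}. The merged vector has length at most $m-2+L$. Go through its terms, giving the merged entry to coordinate $n-1$ until the mass $v_{n-1}$ is reached, and to coordinate $n$ afterwards. At most one term must be split in two, which proves the claim.

We may therefore assume $v_{n-1}+v_n>1$, so that $\alpha_{k+1}<\min\{\frac12,v_n\}$. For each $i\le k+1$ we can remove a piece of weight $\alpha_i$ that vanishes on $\{i,\dots,i+m-1\}$. Indeed, in (\ref{eq:one}) the lower bounds vanish on this block, and the other $k$ upper bounds all equal $\alpha_i$. The new deficits on the block are
\[
\alpha_l'=1-v_l/v_i\le\ln(v_i/v_l).
\]
If $i\ge2$, we can also prescribe $a_1=\alpha_i-\min\{\alpha_1,\rho\alpha_i\}$. Either this makes the largest available sum exactly $s\alpha_i$, or it is the lower bound in (\ref{eq:one}) and leaves that sum at least $s\alpha_i$. With this choice
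\[
\alpha_1'=(\alpha_1-\rho\alpha_i)_+/(1-\alpha_i).
\]

It suffices to choose $i$ so that some $\ell<s$ coordinates of the remainder have total deficit
\begin{equation}\label{eq:g}
g\le\min\{\rho,\ d(\ell-d)/s\}.
\end{equation}
For then $(k+1-\ell)/(d-g)\le s/d=(k+1)/d-1$. Deleting these coordinates keeps $m$ and $q$ and lowers $L$ by at least one, which pays for the piece.

{\it Case 1: $\rho\le\frac12$ or $k=3$.} Since $v_1/v_{k+1}<2$, some $i\le k$ has $\ln(v_i/v_{i+1})<0.7/k$. The coordinates $i,i+1$ then have $g<0.7/k<\rho$. If $\rho\le\frac12$, then $d(2-d)\ge\frac34$ and (\ref{eq:g}) holds. If $k=3$, then $L=3$, and the deletion leaves sparsity $1$, for which $L=2$. So $L$ drops in this case too.

{\it Case 2: $\rho>\frac12$ and $k\ge4$.} If $\alpha_1\le\rho\alpha_{k+1}$, take $i=k+1$; the coordinates $1,k+1$ have $g=0$. Otherwise $\alpha_1>\alpha_{k+1}/2$, and hence $\ln(v_1/v_{k+1})\le\ln\frac32<0.41$. We use $\ell=3$.

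If $m\ge3$, averaging over $1\le i\le k-1$ gives an $i$ for which the coordinates $i,i+1,i+2$ have $g\le1.23/(k-1)\le\min\{\frac12,\frac2k\}$. This implies (\ref{eq:g}), as $d(3-d)\ge2$.

If $m=2$, choose $2\le i\le k$ with $\ln(v_i/v_{i+1})\le0.41/(k-1)$, and use the coordinates $1,i,i+1$. The function $z\mapsto(\alpha_1-\rho z)/(1-z)$ is decreasing because $\alpha_1<\rho$. Also $\alpha_1/v_1\le\sum\alpha_l/\sum v_l=(2+\rho)/s$. Thus
\[
g\le\frac{(1-\rho)(2+\rho)}{k-\rho}+\frac{0.41}{k-1}\le\frac5{14}+\frac{0.41}3<\frac12 .
\]
Moreover $0.41/(k-1)\le2\rho/s$ and $(1-\rho)(2+\rho)+2\rho=d(3-d)$. So (\ref{eq:g}) holds.
\end{proof}

It remains to prove the upper bound in (\ref{eq:main}) for $d\ge2$. There we remove many pieces of equal weight at once. Their supports come from the next lemma, a form of McNaughton's wrap-around rule \cite{McN}.

\begin{lemma}\label{lem:sched}
Let $t\ge1$ be an integer, $0<y\le\frac1{10}$ and $\tau=ty\le\frac9{10}$. For $z\in[0,1]$ put $f(z)=\frac1t\min\{t,\lfloor z/y\rfloor\}-z$. Then
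\begin{equation}\label{eq:f}
\begin{gathered}
f(z)\ge-10y\ \mbox{ for all } z,\qquad f(z)=1-z\ \mbox{ for } z\ge\tau,\\
f(z)\ge\min\{1-z,\ z/(20\tau)\}\ \mbox{ for } z\ge20y .
\end{gathered}
\end{equation}
Suppose that a set $R$ of coordinates and an integer $b$ satisfy
\begin{equation}\label{eq:sched}
-\sum_{i\in R}f(\alpha_i)\le b-v(R)\le\sum_{i\in R}f(v_i).
\end{equation}
Then there are $b$-element sets $S_1,\dots,S_t\subseteq R$ such that each $i\in R$ belongs to at most $v_i/y$ of them and is missing from at most $\alpha_i/y$ of them.
\end{lemma}
\begin{proof}
The formula for $z\ge\tau$ is clear. For $z<\tau$ we have both $f(z)\ge-z$ and $f(z)\ge(z-y)/\tau-z\ge(z/10-y)/\tau$. This gives (\ref{eq:f}).

Put $l_i=t-\min\{t,\lfloor\alpha_i/y\rfloor\}$ and $u_i=\min\{t,\lfloor v_i/y\rfloor\}$. Since $1/y\ge t+1$, we have $l_i\le u_i$. Condition (\ref{eq:sched}) says that $\sum_Rl_i\le tb\le\sum_Ru_i$, so there are integers $j_i\in[l_i,u_i]$ with sum $tb$. Write a list in which each $i$ occurs $j_i$ times consecutively, and deal its entries cyclically to $S_1,\dots,S_t$. No set receives an index twice, as $j_i\le t$.
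\end{proof}

The next lemma is the main step. One piece is spent to make many deficits equal, by rounding a block of consecutive values as in linear grouping \cite{FL}. After that, either a bounded number of pieces raises many coordinates to $1$, or there is a long run of pieces, each of which produces about $d$ ones and $q-1$ zeros. These are the rates that occur in the proof of Lemma \ref{lem:low}.

\begin{lemma}\label{lem:key}
Suppose that $d\ge2$, $H:=k/d\ge10^{18}$ and $k<n\le3k$. Put
\[
J=6\cdot10^4,\qquad K=\lfloor10^{-4}\sqrt H\rfloor,\qquad N=2Kq .
\]
For every $\vv\in P(n,s)$, one of the following holds.
\begin{enumerate}
\item[(A)] After removal of at most $J+1$ pieces, at least $Kq$ coordinates equal $1$.
\item[(B)] After removal of at most $K+1$ pieces, at least $\lfloor Kd\rfloor$ coordinates equal $1$ and, if $m\ge4N$, at least $K(q-1)$ coordinates equal $0$.
\end{enumerate}
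\end{lemma}
\begin{proof}
The hypotheses give
\[
K\ge J,\qquad s\ge0.99k,\qquad KN\le2\cdot10^{-8}k,\qquad N^2\le4\cdot10^{-8}qk .
\]
Call $(W,\Gamma,u)$ a {\it frame} if $W$ and $\Gamma$ are disjoint sets of coordinates with
\[
|W|=N,\qquad|\Gamma|\ge k/5,\qquad\alpha_i\le u\ \mbox{ on } W,\qquad u\le\alpha_i\le\tfrac9{10}\ \mbox{ on }\Gamma .
\]

{\it Step 1: one large piece.} Suppose that we have a frame and a number $0<z\le\frac1{10}$ such that $S=\{i:v_i\ge z\}$ has at most $k$ elements and $B:=s-v(S)\le ku/10$. We claim that removing one piece makes all coordinates in $W$ equal to $1$.

We have $W\cup\Gamma\subseteq S$ and $ku/5\le\sum_S\alpha_i=|S|-s+B\le d+ku/10$. Hence $u\le10/H\le\frac1{10}$. Take $x=\frac1{10}$, and prescribe $a_i=x-\alpha_i$ on $W$ and $a_i=0$ outside $S$. These are the lower bounds in (\ref{eq:one}), so the least available sum is at most $sx$. On $W$ we have $a_i\ge xv_i-u$. The upper bound in (\ref{eq:one}) is always at least $xv_i$, and on $\Gamma$ it equals $x\ge xv_i+xu$. So the largest available sum is at least
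\[
x(s-B)+xku/5-Nu\ge sx+(k/100-N)u\ge sx .
\]
This proves the claim.

{\it Step 2: making deficits equal.} Sort $\vv$, and let $r=\lfloor k/4\rfloor$, $\omega=\alpha_r$ and $\Gamma=\{r+1,\dots,2r\}$. From $s\le2r+nv_{2r}$ we get $v_{2r}\ge\frac17$. If $\omega=0$, then (A) already holds. Otherwise put $y=\omega/30$. If $v_k<y$, Step 1 applies to the frame $(\{1,\dots,N\},\Gamma,\omega)$ with $z=y$, because $ny\le k\omega/10$. This gives (A). So assume $v_k\ge y$.

The set $\{1,\dots,r\}$ contains at least $k/(5N)$ disjoint blocks of $N$ consecutive indices. On one such block $W$, the deficits exceed their minimum $u_0$ by at most $5N\omega/k=150Ny/k\le y$. Put $a_i=y-(\alpha_i-u_0)$ on $W$, and note that
\[
\sum_{i\in W}(\alpha_i-u_0)\le150N^2y/k\le qy/2\le(d-1)y=(k-s)y .
\]
Give the other coordinates the value $y$, in increasing order of index, until the total is $sy$; the last one may receive less. By the last display, only indices up to $k$ are used. All indices up to $2r$ outside $W$ receive $y$, and all later indices have $\alpha_i\ge\omega\ge y$. So (\ref{eq:one}) holds with weight $y$.

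Remove this piece, and from now on let $\vv$ denote the remainder. All deficits on $W$ now equal $u:=u_0/(1-y)$. The deficits on $\Gamma$ have been divided by $1-y$, so they lie between $u$ and $\frac67\cdot\frac{30}{29}<\frac9{10}$. Thus $(W,\Gamma,u)$ is a frame. If $u=0$, then (A) holds, so assume $u>0$.

{\it Step 3: treating $W$ all at once.} Consider Lemma \ref{lem:sched} with $t=J$, $y=u/J$, $\tau=u$, $b=p-1$, and $R$ the complement of $W$. Here $b-v(R)=\rho-1+N(1-u)$ lies in $[0,N]$. By (\ref{eq:f}), $f(\alpha_i)\ge\frac1{10}$ on $\Gamma$, and so
\[
\sum_{i\in R}f(\alpha_i)\ge k/50-30ku/J\ge0 .
\]
If $\sum_Rf(v_i)\ge N$, then (\ref{eq:sched}) holds. For $j\le J$, let $\va^j$ equal $y$ on $S_j$, $(1-\rho)y$ at the $j$th element of $W$, and $0$ elsewhere. These are pieces of weight $y$ that satisfy (\ref{eq:rem}). Their removal makes the other $N-J\ge Kq$ coordinates of $W$ equal to $1$, and (A) holds.

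Assume then that $\sum_Rf(v_i)<N$. By (\ref{eq:f}), $\sum_Rf(v_i)_+\le N+30ku/J=N+ku/2000$. On $\Gamma$ we have $f(v_i)\ge\min\{u,1/(200u)\}\ge u/200$, so the same sum is at least $ku/1000$. Therefore
\begin{equation}\label{eq:small}
ku\le2000N,\qquad Ku\le4\cdot10^{-5},\qquad\sum_{i\in R}f(v_i)_+\le2N .
\end{equation}
We draw two conclusions. First, $f(v_i)=\alpha_i$ whenever $v_i\ge u$. Summing $1=v_i+\alpha_i$ over these coordinates shows that there are at most $s+Nu+2N\le k+3N$ of them. Hence
\begin{equation}\label{eq:tiny}
\mbox{at least $m-3N$ coordinates are smaller than $u$.}
\end{equation}
Second, a coordinate with $20u/J\le v_i\le\frac12$ lies in $R$ and has $f(v_i)\ge1/J$, so there are at most $2NJ$ of these. The coordinates smaller than $Ku$ therefore have sum at most
\[
3k\cdot20u/J+2NJ\cdot Ku\le ku/10 .
\]
If at most $k$ coordinates are at least $Ku$, Step 1 with $z=Ku$ gives (A).

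{\it Step 4: treating $W$ in groups.} In the remaining case at least $k+1$ coordinates are at least $Ku$. If $m\ge4N$, use (\ref{eq:tiny}) to choose disjoint sets $E_1,\dots,E_K$, each consisting of $q-1$ coordinates smaller than $u$. If $m<4N$, let all $E_j$ be empty. Split $W$ into sets $W_1,\dots,W_K$ of size $q$ and a set $W_0$ of size $Kq$.

We now use Lemma \ref{lem:sched} with $t=K$, $y=u$, $\tau=Ku$, $b=k+1-N$, and $R$ the complement of $W\cup E_1\cup\dots\cup E_K$. At least $b$ coordinates of $R$ have $v_i+f(v_i)=1$, and all have $v_i+f(v_i)\ge0$. This gives the right inequality in (\ref{eq:sched}). For $i\in\Gamma$, either $\alpha_i\ge\tau$ and $f(\alpha_i)\ge\frac1{10}$, or $u\le\alpha_i<\tau$ and $f(\alpha_i)\ge\alpha_i/(2\tau)-\alpha_i\ge1/(4K)$. By (\ref{eq:f}) and (\ref{eq:small}),
\[
\sum_{i\in R}f(\alpha_i)\ge\frac k{20K}-30ku\ge ku\ge Nu .
\]
Since $v(R)-b\le s-N(1-u)-b\le Nu$, the left inequality holds too. We obtain sets $S_1,\dots,S_K$.

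The $K$ amounts $\rho u+v(E_j)$ lie in $[\rho u,qu]$. Distribute them over $W_0$, filling one index after another up to a total of $u$. This gives numbers $e_{ij}\ge0$ with
\[
\sum_{i\in W_0}e_{ij}=\rho u+v(E_j),\qquad\sum_{j=1}^Ke_{ij}\le u,
\]
and the last inequality is an equality for at least $\lfloor K\rho\rfloor$ indices $i$. Define
\[
a^j_i=\begin{cases}
u,& i\in S_j\cup\big(W\setminus(W_0\cup W_j)\big),\\
u-e_{ij},& i\in W_0,\\
v_i,& i\in E_j,\\
0,&\mbox{otherwise.}
\end{cases}
\]
The support of $\va^j$ has size at most $b+(N-q)+(q-1)=k$, and its sum is $(b+N-q-\rho)u=su$. So $\va^j$ is a piece of weight $u$.

Condition (\ref{eq:rem}) holds on $R$ by the choice of the $S_j$. On each $E_j$ its first part is an equality, and its second part follows from $Ku\le1-u$. On $W$ its first part follows from $Ku\le1-u$, and its second part holds by construction, with equality at $Kq+\lfloor K\rho\rfloor=\lfloor Kd\rfloor$ or more indices. This is (B).
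\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:low} and \ref{lem:exact} give the lower bound in (\ref{eq:main}) and parts (i) and (ii). Part (iii) follows from Lemma \ref{lem:sys} and
\[
\frac nq=\frac{m-1+L}q+\frac{k+1-L}q\le F+\frac{L(d-1)}q\le2F .
\]
For $d<2$, the upper bound in (\ref{eq:main}) is contained in (i).

Fix $d\ge2$ and let $A=10^{18}+1$. For $n\ge k>d-1$, put $H=k/d$ and $G=\max\{H,(m+H)/q\}$. We show by induction on $n$ that
\begin{equation}\label{eq:ind}
M(n,k,k+1-d)\le G+A\sqrt H+A .
\end{equation}
This suffices, because $G\le F+1$ and $H\le L$.

The case $n=k$ is trivial. If $H<10^{18}$, Lemma \ref{lem:sys} gives the bound
\[
\frac nq+1=\frac{m+H}q+\frac{H(d-1)}q+1\le G+A .
\]
If $n>3k$, Lemma \ref{lem:empty} lowers $m$ by $q$ at the cost of one term. This lowers $G$ by exactly one, since $m-q\ge k\ge(q-1)H$.

In all other cases apply Lemma \ref{lem:key}, and delete exactly as many ones and zeros as it guarantees. The value of $d$ is unchanged, and $H$ drops by an amount between $K/2$ and $K$. Hence $A\sqrt H$ drops by at least $AK/(4\sqrt H)\ge10^{-5}A\ge J+1$. In case (A), $G$ does not increase, so the $J+1$ pieces are paid for.

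In case (B), it is enough to show that $G$ drops by at least $K-1$. Here $H$ drops by $\lfloor Kd\rfloor/d\ge K-1$. If $m\ge4N$, then $m$ drops by $K(q-1)$, so $(m+H)/q$ also drops by at least $K-1$. If $m<4N$, then $q-1\ge d/3$ gives $m\le k/6\le(q-1)(H-K)$. So $G=H$ both before and after the deletion. This proves (\ref{eq:ind}).
\end{proof}

\begin{remark}
The constant $c_0$ given by this proof is very large, and we have not tried to optimize it. For $(k+1)/2<s\le k-1$ and $n>k+1$, we do not have an exact formula for $M(n,k,s)$, and we do not know whether the term $\sqrt L$ in (\ref{eq:main}) can be replaced by a constant.
\end{remark}

\section{RIP Witnesses in Compressed Sensing}

In this section we apply Theorem \ref{thm:main} to the argument by which Xu and Xu \cite[Theorem 3.1]{XX} derived the condition $\delta_k+\theta_{k,k}<1$ of \cite{CZ1}. If $\ell_1$ minimization fails to recover a $k$-sparse signal, the error $h\ne0$ satisfies $\Phi h=0$ and $\|h_S\|_1\le\|h_T\|_1$. Here $T$ indexes $k$ entries of $h$ of largest modulus, $S$ is its complement, and $h_T,h_S$ are the corresponding restrictions. If $h_S=0$, then $h$ itself shows that $\delta_k\ge1$, so we assume $h_S\neq0$.

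Let $k'\ge k$ and $n>k+k'$. A {\it candidate} for $h$ is a $k'$-sparse vector $\vw$ whose nonzero entries have the signs of the corresponding entries of $h_S$, with
\[
\|\vw\|_1=\|h_S\|_1,\qquad\|\vw\|_\infty\le\|h_T\|_1/k .
\]
It is a {\it witness} for $\Phi$ if $|\langle\Phi h_T,\Phi\vw\rangle|\ge\|\Phi h_T\|_2^2$. Every candidate satisfies $\|\vw\|_2^2\le\|h_T\|_1^2/k\le\|h_T\|_2^2$. A witness therefore gives
\[
(1-\delta_k)\|h_T\|_2^2\le|\langle\Phi h_T,\Phi\vw\rangle|\le\theta_{k,k'}\|h_T\|_2^2,
\]
which is an explicit proof that $\delta_k+\theta_{k,k'}\ge1$. Call a finite list of candidates {\it complete} if it contains a witness for every matrix $\Phi$ with $\Phi h=0$.

\begin{theorem}
Let $0<s\le k$. Every $h\in\R^n$ with $k\|h_S\|_1/\|h_T\|_1=s$ has a complete list of at most $M(n-k,k',s)$ candidates, and some such $h$ has no shorter complete list.
\end{theorem}
\begin{proof}
We show that a list $\vw_1,\dots,\vw_M$ is complete exactly when $h_S$ lies in its convex hull. If $h_S=\sum x_t\vw_t$ is a convex combination and $\Phi h=0$, then, as in \cite{XX},
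\[
\|\Phi h_T\|_2^2=-\sum_tx_t\langle\Phi h_T,\Phi\vw_t\rangle,
\]
so some $\vw_t$ is a witness.

If $h_S$ is outside the convex hull, some $\vz$ supported on $S$ has $\langle\vz,\vw_t\rangle<\langle\vz,h_S\rangle$ for all $t$. Adding a multiple of ${\rm sign}(h_S)$ to $\vz$ shifts all these inner products equally. After doing so and scaling, we may assume $0<\langle\vz,\vw_t\rangle<\langle\vz,h_S\rangle=1$. Let $\Phi$ have the single row $h_T/\|h_T\|_2^2-\vz$. Then $\Phi h=0$, $\Phi h_T=1$ and $|\Phi\vw_t|<1$, so the list contains no witness.

After changing signs and multiplying by $k/\|h_T\|_1$, the vector $h_S$ becomes a point of $P(n-k,s)$. By the above, the size of a shortest complete list is the length of this point for sparsity $k'$. Every point of $P(n-k,s)$ arises in this way, on taking $h_T=(1,\dots,1)$.
\end{proof}

\begin{remark}
By Lemma \ref{lem:sys}, a complete list of at most $\lceil(n-k)/(k'-k+1)\rceil$ candidates can be computed from $h$ alone. For $k'\ge(1+\varepsilon)k$ with $0<\varepsilon\le1$, this takes $O(n\log n+n/\varepsilon)$ operations.
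\end{remark}

\end{document}
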